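# Polynomial-time global approximation of chance constraints that are convex in the decisions and polynomial in non-Gaussian uncertainties

Claude

*Autonomous unpublished manuscript*

Chance constrained optimization (CCOPT) problems can be non-convex even when the objective and every realization of the constraint are convex. This article treats such problems when the constraint is a polynomial of fixed degree $d$ in the uncertainties. For independent log-concave uncertainties, and under a Slater-type condition, a randomized algorithm finds a point that is feasible at the risk level $\varepsilon$. To any prescribed accuracy, its cost is at most the *global* optimum at the level $\varepsilon/K$, where $K=O_d(\log^{34d}(1/\varepsilon))$. The factor $K$ does not depend on the numbers of decisions and uncertainties. The count of arithmetic operations and oracle calls is polynomial in these numbers and in $1/\varepsilon$. If the comparison problem keeps a small margin in the constraint, the result extends to independent finite mixtures of log-concave laws and atoms, together with a few variables of arbitrary joint law. For $d\ge4$ and a decision set given by a separation oracle, no polynomial-time method achieves a factor below $(\log(1/\varepsilon))^{d-3-o(1)}$.

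**Keywords:** chance constraints; global optimization; polynomial-time approximation; non-Gaussian distribution; polynomial uncertainty

## 1. Introduction

Since the work of Charnes, Cooper, and Symonds (1958), chance constraints have become a standard model of reliability in power systems, process engineering and finance. The uncertain inputs in these fields are often skewed, bounded, multimodal or discrete, and they enter the constraints nonlinearly. This article studies the problem

$$
\text{(CCOPT)}\qquad \min_{u\in\mathcal U}F(u)\quad\text{subject to}\quad \Pr\{g(u,\xi)\le0\}\ge1-\varepsilon. \tag{1}
$$

Here $\mathcal U\subset\mathbb R^m$ is compact and convex, $F$ and $g(\cdot,\xi)$ are convex, and $g(u,\cdot)$ is a polynomial of degree at most $d$. In a model with state equations, $g$ is the constraint after elimination of the states. The number $\Pr\{g(u,\xi)>0\}$ is the *risk* of $u$, and $\varepsilon\in(0,1/2]$ is the risk level. The feasible set of (1) is in general non-convex.

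Geletu et al. (2015) sought approximations of chance constraints that are feasible, tight and tractable for non-Gaussian inputs. Their smooth approximation is feasible and asymptotically tight, but it leads to non-convex programs. On a test problem with cubic uniform uncertainties, they found it clearly less conservative than a convex approximation. This raises the question of how tight an approximation can be if it must be solved globally in polynomial time.

A method is said to have *loss* $K$ if it returns a point that is feasible at the level $\varepsilon$ and is as good as the global optimum at the level $\varepsilon/K$. For fixed $d$, in an oracle model with real arithmetic and under a Slater-type condition, the following is proved.

- For independent log-concave inputs, a loss $O_d(\log^{34d}(1/\varepsilon))$ is achieved in polynomial time, in every dimension (Theorem 4.3).
- The same theorem covers independent mixtures of log-concave laws and atoms with weights at least $1/M$, together with $M$ variables of arbitrary joint law. The comparison points must then keep a relative margin $\theta$. The loss is $O_d((M\log(1/(\varepsilon\theta)))^{34d})$, and the time is also polynomial in $M$ and $1/\theta$.
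- For $d\ge4$ and uniform inputs, a loss $(\log(1/\varepsilon))^{d-3-o(1)}$ is necessary in polynomial time (Theorem 5.1).

For independent log-concave inputs and $d\ge4$, the best loss attainable in polynomial time is therefore $(\log(1/\varepsilon))^{\Theta(d)}$.

The algorithm cuts off an infeasible point by a weighted sum of its violated scenarios. The difficulty is that a good decision may be violated rarely but by a huge amount, so that a few scenarios spoil the sum. These scenarios must be suppressed without knowing the good decision. For this purpose the distribution is written as a mixture of distributions on subspaces of polylogarithmic dimension. On such a subspace, dangerous scenarios can be recognized by least squares.

Section 2 reviews earlier work. Section 3 constructs the subspaces and the weights. Section 4 presents the algorithm and its complexity. Section 5 contains an example and the lower bound, and Section 6 concludes.

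## 2. State-of-the-art in tractable approximation of chance constraints

Exact convexity is known for log-concave inputs when $g$ is jointly convex (Prékopa 1995), and for linear constraints with symmetric log-concave coefficients (Lagoa, Li, and Sznaier 2005). Smoothing and difference-convex methods apply much more widely (Hong, Yang, and Zhang 2011; Geletu et al. 2015, 2017), but give no polynomial bound on the effort needed for a global solution. Moment hierarchies for polynomial data come with asymptotic guarantees (Lasserre 2017).

A second approach replaces the step function by a convex majorant. It includes the Bernstein approximation and the kinship functions of Feng, Dabbene, and Lagoa (2011). The least conservative member of this class is the conditional value-at-risk (CVaR) approximation (Rockafellar and Uryasev 2000; Nemirovski and Shapiro 2006). Section 5.1 shows that its loss can be of order $\varepsilon^{1-d}$ or larger. Chen and Jiang (2026) tighten CVaR for finitely supported inputs by scaling the scenarios individually, and show that optimal scaling is NP-hard.

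The standard guarantee of the scenario approach (Calafiore and Campi 2005) needs at least of order $m/\varepsilon$ scenarios. A given point is likely to survive them only if its risk is $O(\varepsilon/m)$. Sample average approximation avoids this factor, but is NP-hard in general (Luedtke, Ahmed, and Nemhauser 2010). Guarantees that relax the risk level are known for covering problems (Xie and Ahmed 2020).

The closest related results concern the learning of polynomial threshold functions from corrupted Gaussian data. With a corruption rate $\varepsilon$, Diakonikolas, Kane, and Stewart (2018) reach an error of about $\varepsilon^{1/(d+1)}$. Diakonikolas et al. (2024) reach $O_{c,d}(\varepsilon^{1-c})$ for every $c>0$ by decomposing polynomials. For (1) with general $d$, no earlier polynomial-time method appears to have a loss that is both dimension-free and smaller than every power of $1/\varepsilon$.

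Several ingredients below are borrowed. Outlier removal goes back to Blum et al. (1998) and Dunagan and Vempala (2004). The hashing of coordinates is familiar from pseudorandom generators (Meka and Zuckerman 2013). The partition in Lemma 3.5 is that of Göös, Pitassi, and Watson (2017), and Lemma 3.4 uses Reed–Solomon fingerprints.

## 3. A general approximation by weighted scenarios

### 3.1. Assumptions and known inequalities

**Assumption 3.1 – Uncertainties.** For an integer $M\ge1$, the vector $\xi=(\zeta,\xi_1,\dots,\xi_p)$ has independent components such that

(A) each $\xi_j$ is real, and its law is a mixture of point masses and log-concave densities with weights at least $1/M$;

(B) the block $\zeta$ has at most $M$ coordinates and an arbitrary joint law.

In the *log-concave case*, $M=1$, each $\xi_j$ has a density, and $\zeta$ is absent.

*Remark 1.* The log-concave case includes uniform inputs, and Beta, Gamma and Weibull inputs with shape parameters at least one. Polynomial images of $\xi$ are covered by increasing $d$, which allows dependence. For instance, multivariate Gaussian mixtures and Student distributions are quadratic images of a block $\zeta$ and independent Gaussian variables.

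Let $\mu$ be the law of $\xi$, let $V$ be the space of polynomials of degree at most $d$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. It is assumed that $\|g(u,\cdot)\|<\infty$. The letter $C$ denotes absolute constants, and $C_d,c_d>0$ depend only on $d$. Their values may change between occurrences. For $\theta\ge0$, define

$$
\mathcal K(\varepsilon,\theta)=\bigl\{u\in\mathcal U \mid \Pr\{g(u,\xi)>-\theta\|g(u,\cdot)\|\}\le\varepsilon\bigr\}.
$$

The feasible set of CCOPT is $\mathcal K(\varepsilon,0)$. Two known results are needed.

**Theorem 3.2** (Carbery and Wright 2001). *For a log-concave probability measure and a polynomial $h$ of degree at most $d$ with $\|h\|_2>0$,*

$$
\|h\|_4\le C_d\|h\|_2,\qquad \Pr\{|h|\le t\|h\|_2\}\le C_d\,t^{1/d}\quad(t>0).
$$

**Theorem 3.3** (Keller, Lifshitz, and Marcus 2023, Theorem 1.5 with $r=2$). *Let $f$ be a $\{0,1\}$-valued function with mean $\alpha>0$ on a finite product probability space. Suppose that fixing any set $J$ of coordinates leaves a conditional mean of at most $2^{|J|}\alpha$. Then the level-$i$ part of the Efron–Stein decomposition of $f$ satisfies*

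$$
\|f^{=i}\|_2^2\le\alpha^2\bigl(C\log(1/\alpha)/i\bigr)^i\qquad\text{for }1\le i\le\tfrac14\log(1/\alpha).
$$

The cited theorem has identical factors. Unequal factors reduce to that case by replacing each factor with the product of all of them.

### 3.2. Low-dimensional slices of the distribution

Let $\Lambda$ be an integer above a large absolute constant, and put $\gamma=1/(2000\Lambda)$. A law on $\mathbb R$ is *admissible* if it is a mixture, with weights at least $1/M$, of point masses and of log-concave densities $\phi$ on compact intervals with $\min\phi\ge e^{-\Lambda}\max\phi$.

The first lemma reproduces such a law, including its rare events, by a random function from a small linear space.

**Lemma 3.4.** *There are a probability space $Y$ and a space $\mathcal W$ of functions on $Y$, depending only on $\Lambda$, with $\dim\mathcal W\le C\Lambda^5$ and the following property. For each admissible law $\lambda$ there is a random function $\Psi\in\mathcal W$ such that*

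1. *$\Psi(y)$ has law $\lambda$ for every fixed $y\in Y$;*
2. *if $\Psi^1,\dots,\Psi^n$ are independent copies, $n\ge CM\Lambda^7$, and $\hat\lambda$ is the law of $\Psi^c(y)$ for uniformly random $(c,y)$ given the copies, then $E|\hat\lambda(B)-\lambda(B)|\le6\gamma\lambda(B)$ for every Borel set $B$.*

*Proof.* Choose a prime $Q\in[2\Lambda^2,4\Lambda^2]$, and let $Y=\mathbb F_Q^{2\Lambda}\times\mathbb S^2$ with the uniform law. Its points are written $(v,\omega)$. For $0\le\ell\le2\Lambda$, let $\chi_\ell(v,v')$ be the fraction of $z\in\mathbb F_Q$ with $\sum_{i=1}^{\ell}(v_i-v_i')z^{i-1}=0$. It equals $1$ if the first $\ell$ entries of $v$ and $v'$ agree, and is at most $1/\Lambda$ otherwise.

Let $\mathcal W$ be spanned by the products of one of $1,\omega_1,\omega_2,\omega_3$ with an indicator $\mathbf 1\{\sum_{i=1}^{\ell}v_iz^{i-1}=z'\}$. Then $\mathcal W$ contains the constants, and $\dim\mathcal W\le4(2\Lambda+1)Q^2$.

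*Layers.* Consider a component density $\phi$ with maximum $\phi^*$, and put $I(t)=\{\phi\ge\phi^*e^{-t}\}$. By log-concavity,

$$
(1-\chi)I(t)+\chi I(t')\subset I((1-\chi)t+\chi t'),\qquad 0\le\chi\le1. \tag{2}
$$

Hence $|I(t)|\ge t|I(1)|$ for $t\le1$, and $|I(t)|\le t|I(1)|$ for $t\ge1$. The identity $1=\int_0^\infty\phi^*e^{-t}|I(t)|\,dt$ now gives $|I(1)|\ge1/(2\phi^*)$.

Put $n_0=\Lambda/\gamma$, $c_i=\phi^*(e^{-i\gamma}-e^{-(i+1)\gamma})$ for $i<n_0$, and $c_{n_0}=\phi^*e^{-\Lambda}$. Then

$$
\phi_0=(1-\gamma)\sum_{i=1}^{n_0}c_i\mathbf 1_{I(i\gamma)}\qquad\text{satisfies}\qquad(1-2\gamma)\phi\le\phi_0\le(1-\gamma)\phi .
$$

The $i$th term of $\phi_0$ has mass $m_i\ge\gamma^2e^{-\Lambda}/8\ge e^{-2\Lambda}$. Put $\sigma=\gamma/(30n_0)$, and let $\ell_i\ge0$ be the least integer with $\pi_i:=m_iQ^{\ell_i}\ge\sigma/Q$. Then $\ell_i\le2\Lambda$, and $\pi_i<\sigma$ whenever $\ell_i\ge1$.

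*Functions of type $i$.* Let $A_I$ be the increasing affine map of $[-1,1]$ onto an interval $I$. Draw $(v',\omega')\in Y$ and set

$$
\Psi(v,\omega)=(1-\chi)A_{I(1)}(\omega\cdot\omega')+\chi A_{I(i\gamma)}(\omega\cdot\omega'),\qquad \chi=\chi_{\ell_i}(v,v').
$$

This function lies in $\mathcal W$. If either of the two points of $Y$ is fixed and the other is random, then $v-v'$ is uniform and $\omega\cdot\omega'$ is independent of it and uniform on $[-1,1]$. In both cases the value of $\Psi$ therefore has the same density $\psi_i$. Given $\chi$, the value is uniform on $(1-\chi)I(1)+\chi I(i\gamma)$.

The event $\chi=1$ has probability $Q^{-\ell_i}$, so it contributes exactly the $i$th term of $\phi_0$ to $\pi_i\psi_i$. The other events occur only if $\ell_i\ge1$, and then $\chi\le1/\Lambda$. By (2), the interval then lies in $I(2)$. Its length is at least $1/(4\phi^*)$, so the uniform density on it is at most $4e^2\phi\le30\phi$. Altogether these events contribute at most $30n_0\sigma\phi=\gamma\phi$. Consequently,

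$$
(1-2\gamma)\phi\le\sum_i\pi_i\psi_i\le\phi. \tag{3}
$$

*The random function.* First choose a component of $\lambda$ according to its weight. For a point mass, let $\Psi$ be the corresponding constant, and count this as a further type. For a density, use type $i$ with probability $\pi_i$. With the remaining probability, use a constant drawn from the normalized density $\phi-\sum_i\pi_i\psi_i$. This proves (1).

Every type has overall probability at least $\sigma/(QM)\ge1/(CM\Lambda^5)$. By the variance of the binomial law, its frequency among the $n$ copies has expected relative error at most $\gamma$. With (3), this gives $E(\lambda(B)-\hat\lambda(B))_+\le3\gamma\lambda(B)$. Since $E\hat\lambda=\lambda$, part (2) follows. ∎

Now let $\lambda=\lambda_1\otimes\dots\otimes\lambda_p$ have admissible factors. Take $k=\lceil C\Lambda^2\rceil$ and $n=\lceil CM\Lambda^7\rceil\ge k$ with a large constant $C$. Independently for each $j$, draw a uniform *bucket* $l_j\in\{1,\dots,k\}$ and copies $\Psi_j^1,\dots,\Psi_j^n$ for $\lambda_j$. For $y=((c_1,y_1),\dots,(c_k,y_k))\in(\{1,\dots,n\}\times Y)^k$, define

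$$
X_j(y)=\Psi_j^{c_{l_j}}(y_{l_j}),\qquad j=1,\dots,p. \tag{4}
$$

Given these data, let $\hat\lambda$ be the law of $X(y)$ for uniformly random $y$.

**Lemma 3.5.** *The measure $\hat\lambda$ is carried by a linear subspace of dimension at most $CM\Lambda^{14}$, and $E\hat\lambda=\lambda$. Every Borel set $A$ satisfies*

$$
E|\hat\lambda(A)-\lambda(A)|\le\tfrac1{20}\lambda(A)+2e^{-\Lambda}. \tag{5}
$$

*Proof.* All functions $X_j$ lie in the span of the $kn\dim\mathcal W$ functions $\mathbf 1\{c_l=c\}w(y_l)$, with $w$ in a basis of $\mathcal W$. This bounds the dimension. For fixed $y$ and fixed buckets, $X(y)$ has law $\lambda$, so $E\hat\lambda=\lambda$.

Replacing $A$ by $A'$ changes either side of (5) by at most $2\lambda(A\triangle A')$. It may therefore be assumed that $A$ is a union of cells in a product of finite partitions. Null cells are ignored.

*Partition.* Let $A^\circ$ be the part of $A$ not yet removed. While $\lambda(A^\circ)>e^{-\Lambda}$, choose a possibly empty set $J$ and cells $z=(z_j)_{j\in J}$ that maximize $2^{-|J|}\lambda(A^\circ\mid x_J\in z)$. Remove the piece $P=A^\circ\cap\{x_J\in z\}$.

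Let $f$ be the indicator of the section of $P$ in the other coordinates, and let $\alpha$ be its mean. By maximality, $f$ satisfies the hypothesis of Theorem 3.3, and $\alpha\ge2^{|J|}e^{-\Lambda}$. Thus $|J|\le2\Lambda$ and

$$
\|f^{=i}\|_2^2\le\alpha^2(C\Lambda)^i\qquad\text{for all }i\ge1. \tag{6}
$$

For $i>\frac14\log(1/\alpha)$, this follows from $\|f\|_2^2=\alpha\le\alpha^2e^{4i}$. The final remainder contributes at most $2e^{-\Lambda}$ to (5). It thus suffices to prove $E|\hat\lambda(P)-\lambda(P)|\le\lambda(P)/20$ for each piece.

*One piece.* Two indices of $J$ share a bucket with probability at most $2\Lambda^2/k$. Since $\hat\lambda(P)$ has mean $\lambda(P)$ given the buckets, this event contributes at most $4\Lambda^2\lambda(P)/k$.

Otherwise, condition on all data of the indices in $J$, and let $\hat\lambda_j$ be the marginals of $\hat\lambda$. Then

$$
\hat\lambda(P)=H\prod_{j\in J}\hat\lambda_j(z_j),\qquad H=\int f(X(y))\,d\tau(y).
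$$

Here $\tau$ is the law of $y$ given $X_J(y)\in z$; if this event is null, take $\tau$ uniform. The measure $\tau$ is a product over the buckets, and it is uniform outside $|J|$ of them. Clearly $EH=\alpha$.

For fixed $y,y'$, let $\vartheta$ be the fraction of buckets with $c_l=c_l'$. The pairs $(X_j(y),X_j(y'))$, $j\notin J$, are independent. Given $l_j$, both entries have law $\lambda_j$, and they are independent unless $c_{l_j}=c'_{l_j}$. The maximal correlation of each pair is therefore at most $\vartheta$. Tensorization gives

$$
E\,f(X(y))f(X(y'))\le\alpha^2+\sum_{i\ge1}\vartheta^i\|f^{=i}\|_2^2 .
$$

For independent $y,y'\sim\tau$, the number $k\vartheta$ is dominated by $|J|$ plus a binomial variable with parameters $k$ and $1/n$. Hence $\vartheta\le4\Lambda/k$, except with probability at most $1/(2\Lambda)!\le e^{-2\Lambda}$. By (6) and the choice of $k$,

$$
\operatorname{Var}H\le\alpha^2\sum_{i\ge1}(4C\Lambda^2/k)^i+e^{-2\Lambda}\alpha\le10^{-4}\alpha^2 .
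$$

The $\hat\lambda_j$ are independent of each other and of the buckets. By Lemma 3.4, $\prod_{j\in J}\hat\lambda_j(z_j)$ has expected relative error at most $6\gamma|J|$. The total relative error is at most $4\Lambda^2/k+1/100+12\gamma\Lambda\le1/20$. ∎

It remains to deal with the extreme tails. Write $\xi_j=\Phi_{j,a_j}^{-1}(U_j)$, where $a_j$ is the label of the mixture component, $\Phi_{j,a_j}$ is its distribution function, and $U_j$ is uniform on $(0,1)$. Put $Z_j=*$ if $U_j\in[e^{-\Lambda},1-e^{-\Lambda}]$, and $Z_j=U_j$ otherwise. Let $\mu^Z$ be the law of $\xi$ given $Z$.

A log-concave density has monotone hazard rates, so $\phi\ge\min\{\Phi,1-\Phi\}\max\phi$. Under $\mu^Z$, all $\xi_j$ are therefore independent and admissible.

**Lemma 3.6.** *If $h\in V$ and $A=\{h>0\}$, then $E|\mu^Z(A)-\mu(A)|\le C_de^{-\Lambda/(8d)}$.*

*Proof.* Let $Z'$ be an independent copy of $Z$. Build $\xi\sim\mu^Z$ and $\xi'\sim\mu^{Z'}$ from the same $\zeta$ and the same labels. For the coordinates marked $*$, use the same uniform variables on $[e^{-\Lambda},1-e^{-\Lambda}]$. By Jensen's inequality, it suffices to bound $\Pr\{\mathbf 1_A(\xi)\ne\mathbf 1_A(\xi')\}$.

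Condition on $\zeta$ and the labels only. Then $\xi$ and $\xi'$ have the same log-concave product law, to which the following norms refer. The pairs $(\xi_j,\xi_j')$ are independent and exchangeable, and $\Pr\{\xi_j\ne\xi_j'\}\le4e^{-\Lambda}$. For a univariate polynomial $P$ of degree at most $d$, the Cauchy–Schwarz inequality and Theorem 3.2 give

$$
E(P(\xi_j)-P(\xi_j'))^2\le C_de^{-\Lambda/2}\|P\|_2^2 .
$$

On the centred polynomials, the symmetric form $E\,P(\xi_j)\tilde P(\xi_j')$ thus has eigenvalues in $[1-C_de^{-\Lambda/2},1]$. Each Efron–Stein component of $h$ involves at most $d$ coordinates, and distinct components are uncorrelated across $\xi$ and $\xi'$. Hence

$$
E(h(\xi)-h(\xi'))^2\le C_de^{-\Lambda/2}\|h\|_2^2 .
$$

The case $\|h\|_2=0$ is trivial. Otherwise, the indicators can differ only if $|h(\xi)|\le t\|h\|_2$ or $|h(\xi)-h(\xi')|>t\|h\|_2$. This has probability at most $C_d(t^{1/d}+e^{-\Lambda/2}t^{-2})$. Take $t=e^{-\Lambda/8}$. ∎

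A *slice* $R$ consists of $Z$ and the data in (4), drawn for the marginals of $\mu^Z$. Let $\mu_R$ be the product of the law of $\zeta$ with $\hat\lambda$. Then $E\mu_R=\mu$, and $\mu_R$ is carried by a subspace of dimension at most $s=\lceil CM\Lambda^{14}\rceil$. Integrating (5) over the sections in $\zeta$ gives, for every Borel set $A$,

$$
E\bigl[\,|\mu_R(A)-\mu^Z(A)|\;\big|\;Z\bigr]\le\tfrac1{20}\mu^Z(A)+2e^{-\Lambda}. \tag{7}
$$

Drawing $R$ and then $x\sim\mu_R$ defines a joint law in which $x\sim\mu$. A *slice through $x$* is a draw of $R$ from its conditional law given $x$. The next result shows that such a slice is typical for almost all $x$, even when $x$ belongs to a rare event.

**Proposition 3.7.** *Let $0<\delta\le1/2$ and $\Lambda=\lceil C_d\log(1/\delta)\rceil$ with $C_d$ large. Let $f,h\in V$, $S=\{f>0\}$ and $A=\{h>0\}$. Suppose that $\mu(S)\ge\eta\ge\delta$ and $\mu(A)\le\varepsilon'$, where $\varepsilon'\ge\delta$. Call $R$ good if $\mu_R(S)\ge\eta/4$ and $\mu_R(A)\le40\varepsilon'$. Then the set*

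$$
B=\bigl\{x\mid\Pr\{R\text{ is not good}\mid x\}>1/4\bigr\}
$$

*satisfies $\mu(B)\le\delta$.*

*Proof.* The choice of $\Lambda$ gives $e^{-\Lambda}\le\delta/800$. By Lemma 3.6, it also gives $\mu^Z(S)\ge\eta/2$ and $\mu^Z(A)\le2\varepsilon'$, except on a set of $Z$ of probability at most $\delta/50$. For the remaining $Z$, Markov's inequality and (7) yield

$$
\Pr\{R\text{ is not good}\mid Z\}\le\tfrac1{20}+\tfrac1{10}+8e^{-\Lambda}/\delta\le0.16 .
$$

Applying (7) to $B$ now gives

$$
\tfrac14\mu(B)\le E\bigl[\mathbf 1\{R\text{ is not good}\}\,\mu_R(B)\bigr]\le0.21\,\mu(B)+2e^{-\Lambda}+\delta/50 ,
$$

which implies $\mu(B)\le\delta$. ∎

### 3.3. A new weighting of scenarios and its properties

Fix $\eta,\theta\in(0,1/2]$ and $f\in V$ such that $S=\{f>0\}$ has $\mu(S)\ge\eta$. Put $\nu=\mu(\cdot\mid S)$ and $\nu_R=\mu_R(\cdot\mid S)$. Let $r=\lceil C_d\log(M/(\eta\theta))\rceil$, use the slices of Proposition 3.7 with $\delta=4^{-r}$, and define

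$$
D=(s+1)^d,\qquad b=4r^2D,\qquad K_0=5120\,b^2,\qquad T=\lceil r/\log_2b\rceil .
$$

Since $s\le C_dMr^{14}$, a large enough constant in the definition of $r$ ensures

$$
2^{-r}\le\frac{\eta\theta}{160},\qquad \delta\le\frac{\eta}{K_0},\qquad K_0\le C_d\Bigl(M\log\frac1{\eta\theta}\Bigr)^{34d}. \tag{8}
$$

Let $e_x$ be the functional $h\mapsto h(x)$ on $V$. The functionals of the points of one slice span a space of dimension at most $D$. The following randomized tests are defined recursively for $x\in S$, with fresh randomness in every call.

> **Test$_0(x)$** always passes.
>
> **Test$_{t+1}(x)$** runs Test$_t(x)$ and $r$ independent rounds. A round draws a slice $R$ through $x$, draws independent points $x_1,\dots,x_b\sim\nu_R$, and runs Test$_t$ on each of them. The round succeeds if
> $$e_x=\sum_{i:\ x_i\text{ passed}}c_i\,e_{x_i}\quad\text{for some coefficients with}\quad\sum_ic_i^2\le1 .$$
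> The test passes if Test$_t(x)$ passes and all rounds succeed.

Let $w_t(x)$ be the probability of passing Test$_t$, and let $q_t(x)$ be the success probability of a round in Test$_{t+1}$. Then $w_{t+1}=w_tq_t^r$. The weight of the scenario $x$ is

$$
W(x)=\sum_{t=0}^Tb^{t-T}w_t(x)\in(0,2]. \tag{9}
$$

**Lemma 3.8.** $\int w_T\,d\nu\ge1/2$.

*Proof.* Draw $x_0\sim\nu$ and perform one round for it. Given $R$, the points $x_0,\dots,x_b$ are independent with law $\nu_R$. Run Test$_t$ on $x_0$ as well. The $b+1$ points and their test results are then exchangeable.

Form the matrix whose rows are the functionals of the points that passed, and let $\Pi$ be the orthogonal projection onto its column space. Its trace is at most $D$. If $\Pi_{ii}\le1/2$, then

$$
e_{x_i}=\sum_{j\ne i}\frac{\Pi_{ij}}{1-\Pi_{ii}}\,e_{x_j},\qquad\sum_{j\ne i}\frac{\Pi_{ij}^2}{(1-\Pi_{ii})^2}=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le1 .
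$$

So at most $2D$ of the points that passed lack such a representation. By exchangeability, $\int w_t(1-q_t)\,d\nu\le2D/(b+1)$. Since $w_t-w_{t+1}\le rw_t(1-q_t)$ and $T\le r$, it follows that $\int w_T\,d\nu\ge1-2r^2D/b=1/2$. ∎

**Theorem 3.9 – Separation.** *Suppose Assumption 3.1 holds. Every $h\in V$ with $\|h\|<\infty$ and*

$$
\mu\{h>0\}\le\eta/K_0,\qquad\mu\{|h|<\theta\|h\|\}\le\eta/4 \tag{10}
$$

*satisfies $\int Wh\,d\nu\le-\theta\|h\|/8$.*

*Proof.* Put $A=\{h>0\}$, $m_t=\int w_t|h|\,d\nu$ and $a_t=\int_Aw_t|h|\,d\nu$. Lemma 3.8 and (10) give

$$
m_T\ge\theta\|h\|/4. \tag{11}
$$

Apply Proposition 3.7 with $\varepsilon'=\eta/K_0$. Every good slice satisfies $\nu_R(A)\le160/K_0$.

Suppose that $x\in S\setminus B$ and $q_t(x)\ge1/2$. With probability at least $1/4$, a round for $x$ succeeds and uses a good slice. On that event, $|h(x)|\le\sum_{i:\,x_i\text{ passed}}|h(x_i)|$. Therefore

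$$
|h(x)|\le4b\,E\Bigl[\mathbf 1\{R\text{ is good}\}\int w_t|h|\,d\nu_R\;\Big|\;x\Bigr].
$$

Integrate this inequality with respect to $\nu$ over those $x\in A$ to which it applies. When $x\sim\nu$, its conditional law given $R$ is $\nu_R$, and $\nu_R$ averages to $\nu$. The contribution of these points to $a_{t+1}$ is thus at most

$$
4b\,E\Bigl[\mathbf 1\{R\text{ is good}\}\,\nu_R(A)\int w_t|h|\,d\nu_R\Bigr]\le\frac{640\,b}{K_0}\,m_t=\frac{m_t}{8b}.
$$

Points with $q_t<1/2$ have $w_{t+1}\le2^{-r}$, so they contribute at most $2^{-r}\|h\|/\eta$. By the Cauchy–Schwarz inequality, the set $B$ contributes at most $\sqrt\delta\,\|h\|/\eta=2^{-r}\|h\|/\eta$. Consequently,

$$
a_0\le\frac{\|h\|}\eta,\qquad a_{t+1}\le\frac{m_t}{8b}+\frac{2\cdot2^{-r}\|h\|}{\eta}.
$$

Let $\bar a=\sum_{t=0}^Tb^{t-T}a_t$ and $\bar m=\sum_{t=0}^Tb^{t-T}m_t\ge m_T$. Using $b^{-T}\le2^{-r}$, (8) and (11),

$$
\bar a\le\frac{\bar m}8+\frac{5\cdot2^{-r}\|h\|}{\eta}\le\frac{\bar m}4 .
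$$

Finally, $\int Wh\,d\nu=2\bar a-\bar m\le-\bar m/2\le-\theta\|h\|/8$. ∎

The weight $W$ depends on $f$ but not on $h$. It can therefore be used without any knowledge of the optimal decision.

## 4. A sequential approximation of CCOPT and its complexity

### 4.1. Computation of the cuts

**Assumption 4.1 – Computational model.** Real arithmetic, elementary functions and uniform random numbers have unit cost. So do calls of the following oracles:

(A) a separation oracle for $\mathcal U$, which lies in a known ball of radius $\rho_0$;

(B) values and subgradients of $F$ and $g(\cdot,x)$;

(C) samples of $\zeta$, the mixture weights, and the distribution and quantile functions of the components, together with their densities, maxima and level sets where applicable.

**Proposition 4.2.** *Fix $d$, and let Assumptions 3.1 and 4.1 hold. Suppose that $u$ has risk at least $\eta$, and let $\beta'\in(0,1)$. In expected time polynomial in $p$, $M$, $1/\eta$, $1/\theta$ and $1/\beta'$, one can compute points $x_i$ and weights $\hat W_i>0$ such that the convex function*

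$$
G(v)=\sum_{i=1}^N\hat W_i\,g(v,x_i)
$$

*satisfies $G(u)>0$. Moreover, $\Pr\{G(v)>0\}\le\beta'$ for each fixed $v$ for which $h=g(v,\cdot)$ satisfies (10).*

*Proof.* Take $f=g(u,\cdot)$, and draw $N=\lceil256/(\eta\theta^2\beta')\rceil$ independent points $x_i\sim\nu$ by rejection. Let $\hat W_i$ be the sum (9) with the outcomes of the tests in place of their probabilities. Then $0<\hat W_i\le2$, and $G(u)>0$.

By Theorem 3.9, each term $\hat W_ih(x_i)$ has mean at most $-\theta\|h\|/8$. Its second moment is at most $4\|h\|^2/\eta$. Chebyshev's inequality gives the probability bound; if $\|h\|=0$, then $G(v)=0$ almost surely.

It remains to bound the cost. A slice through $x$ is generated as follows.

- Draw $(a_j,U_j)$ given $\xi_j=x_j$ by Bayes' rule. This determines $Z$.
- Draw $y$, the buckets and the copies not used by $X(y)$ from their unconditional laws given $Z$.
- For each $j$, draw the remaining copy conditionally on $X_j(y)=x_j$.

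For the last step, list the components, the types, and the first $\ell_i$ entries of $v'$. As $Q^{\ell_i}\le e^{2\Lambda}$, there are at most $M(1+n_0e^{2\Lambda})$ cases. In each case the value of $\Psi$ is an atom, is uniform on a known interval, or has the explicit remainder density from Lemma 3.4. Choose the case by Bayes' rule. Where needed, draw $\omega'$ uniformly from the circle on which $\omega\cdot\omega'$ has the required value. Applying this procedure to a fresh sample of the coordinate also produces an unconditional copy. Since $e^{\Lambda}\le(M/(\eta\theta))^{C_d}$, the cost is polynomial.

A test of level at most $T$ makes $O((1+rb)^T)=O(b^24^r)$ recursive calls, again a polynomial number. The argument of every call has law $\nu$. A sample from $\nu_R$ needs $1/\mu_R(S)$ trials on average. A slice through $x\sim\nu$ has density $\mu_R(S)/\mu(S)$ with respect to an unconditional slice, so the expected number of trials is at most $1/\eta$. Finally, success of a round is decided by least squares with the Gram matrix $(1+x_i\cdot x_j)^d$. ∎

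### 4.2. Approximability of the global optimal value

**Theorem 4.3 – Global approximation.** *Fix $d$, and consider (1) under Assumptions 3.1 and 4.1. Let $\varepsilon,\theta,\kappa,\beta\in(0,1/2]$, and put*

$$
K=C_d\Bigl(M\log\frac1{\varepsilon\theta}\Bigr)^{34d},\qquad\mathcal C=\mathcal K(\varepsilon/K,\theta).
$$

*Suppose that $\mathcal C$ contains a ball of known radius $\rho$. Then a randomized algorithm returns, with probability at least $1-\beta$, a point $\hat u\in\mathcal U$ with*

$$
\Pr\{g(\hat u,\xi)\le0\}\ge1-\varepsilon,\qquad F(\hat u)\le\inf_{\mathcal C}F+\kappa\bigl(\max_{\mathcal U}F-\min_{\mathcal U}F\bigr).
$$

*Its running time is polynomial in $m$, $p$, $M$, $1/\varepsilon$, $1/\theta$ and $\log(\rho_0/(\rho\kappa\beta))$.*

*In the log-concave case no margin is needed. The statement then holds with $K=C_d\log^{34d}(1/\varepsilon)$ and $\mathcal C=\mathcal K(\varepsilon/K,0)$, and $\theta$ does not appear in the running time.*

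*Proof.* Put $\eta=\varepsilon/2$. By (8), the constant in $K$ can be chosen so that $K\ge\max\{8,2K_0\}$. Then $g(v,\cdot)$ satisfies (10) for every $v\in\mathcal C$. In the log-concave case, take $\theta=c_d\varepsilon^d$. Theorem 3.2 then gives the second condition in (10) for every polynomial, and the first condition holds on $\mathcal K(\varepsilon/K,0)$.

Run the central-cut ellipsoid method (Grötschel, Lovász, and Schrijver 1988) for

$$
N_*=1+\lceil2m(m+1)\log(2m\rho_0/(\kappa\rho))\rceil
$$

steps. At a centre $u$, proceed as follows.

1. If $u\notin\mathcal U$, use the separation oracle.
2. Otherwise, estimate the risk of $u$ from independent samples. If the estimate is at most $3\varepsilon/4$, *accept* $u$ and cut with a subgradient of $F$.
3. If $u$ is not accepted, cut with a subgradient of the function $G$ from Proposition 4.2, with $\beta'=1/(4(m+2)N_*)$.

A run stops if the subgradient is zero. It is aborted if its cost exceeds four times the polynomial bound on its expected cost. Perform $\lceil\log_2(2/\beta)\rceil$ independent runs, and return the accepted point with the least value of $F$.

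Call an estimate *correct* if acceptance implies risk at most $\varepsilon$ and rejection implies risk at least $\varepsilon/2$. By Chernoff's bound, $O(\varepsilon^{-1}\log(N_*/\beta))$ samples per estimate make all estimates correct with probability at least $1-\beta/2$. On that event every accepted point is feasible.

Let $\Delta=\max_{\mathcal U}F-\min_{\mathcal U}F$, and fix $u^*\in\mathcal C$ with $F(u^*)\le\inf_{\mathcal C}F+\kappa\Delta/2$. Fix also a regular simplex $\Sigma$ with vertices in $\mathcal C$ and inradius $\rho/m$. The simplex $\Sigma'=u^*+(\kappa/2)(\Sigma-u^*)$ contains a ball of radius $\kappa\rho/(2m)$, and $F\le\inf_{\mathcal C}F+\kappa\Delta$ on $\Sigma'$.

Consider one run. The probability that its estimates are correct, but that some $G$ is positive at $u^*$ or at a vertex of $\Sigma$, is at most $1/4$. The probability that its estimates are correct, but that it is aborted, is also at most $1/4$. If the estimates are correct and neither failure occurs, convexity shows that steps 1 and 3 retain all of $\Sigma'$.

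After $N_*$ steps the ellipsoid has smaller volume than $\Sigma'$. Hence step 2 has removed some $v\in\Sigma'$ at an accepted centre $u$, and $F(u)\le F(v)$. If the run stops earlier, it has accepted a minimizer of $F$. The probability that all runs fail in one of the two ways is at most $\beta/2$, which completes the proof. ∎

*Remark 2.* Several individual chance constraints are handled by testing each of them and cutting with one that is rejected. The factor $K$ does not grow with their number. A joint constraint with $q$ rows is handled by imposing the level $\varepsilon/q$ on each row. Its loss is $qK$, with $K$ evaluated at $\varepsilon/q$. This covers the robust linear program with cubic uniform uncertainties studied by Feng, Dabbene, and Lagoa (2011) and Geletu et al. (2015).

## 5. An example and the limits of tractability

### 5.1. Comparison with convex majorants

Let $d\ge2$ and $\varepsilon\le1/10$, and let $\xi$ be exponential with mean one. Put

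$$
\varepsilon'=2\varepsilon(5\varepsilon)^{d-1},\qquad L'=\log(1/\varepsilon'),\qquad h(\xi)=\xi^{d-1}(\xi-L').
$$

Then $\Pr\{h>0\}=\varepsilon'$. The CVaR approximation accepts $h$ only if $E(h+t)_+\le\varepsilon t$ for some $t\ge0$, and this never happens.

- If $t<L'\varepsilon'/\varepsilon$, then $E(h+t)_+\ge Eh_+\ge L'\varepsilon'>\varepsilon t$.
- Otherwise, $h\ge-t/2$ on $\{\xi\le5\varepsilon\}$. This event has probability at least $2.5\varepsilon$, so $E(h+t)_+\ge1.25\,\varepsilon t$.

Now take $g(u,\xi)=uh(\xi)$, $F(u)=-u$ and $\mathcal U=[0,1]$. The CVaR approximation returns $u=0$, although $u=1$ has risk $O_d(\varepsilon^d)$. For small $\varepsilon$, the algorithm of Theorem 4.3 returns $\hat u\ge1-\kappa$ with probability at least $1-\beta$.

### 5.2. A lower bound for all algorithms

**Theorem 5.1.** *Let $d\ge4$, let $\varepsilon$ be sufficiently small, and put*

$$
L=\log(1/\varepsilon),\qquad K_*=c_d\,L^{d-3}(\log L)^{1-d}.
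$$

*There is a family of instances of (1), with $\xi$ uniform on a cube and $g$ linear in $u$, that has the following properties.*

1. *The set $\mathcal K(\varepsilon/K_*,0)$ contains a ball of radius $\rho$, and $m$, $p$ and $\rho_0/\rho$ are at most $L^{C_d}$.*
2. *A randomized algorithm that finds a point of $\mathcal K(\varepsilon,0)$ with probability at least $1/2$ on every instance needs, in the worst case, at least $\varepsilon^{-(\log L)/2}$ calls of the separation oracle for $\mathcal U$.*

*Proof.* Let $p=\lfloor L/(2d\log L)\rfloor$, and let $\xi$ be uniform on $[0,1]^p$. Index the decisions by the $m=\binom p{d-2}$ subsets $I\subset\{1,\dots,p\}$ of size $d-2$. Put $\varepsilon_0=10\varepsilon/m$, and define $t$ by $2t^p/p!=\varepsilon_0$. For large $L$,

$$
L^{-C_d}\le t\le pL^{-2d}\le1/(50pm^2).
$$

Define $g(u,\xi)=\sum_Iu_Ih_I(\xi)$ for $u\in[0,2]^m$, where

$$
h_I=(t-P)\prod_{j\in I}\xi_j-3t^2,\qquad P=\sum_j\xi_j(1-\xi_j)+\Bigl(\sum_j\xi_j-d+2\Bigr)^2 .
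$$

*Sparse decisions have small risk.* Let $\varrho$ be the $\ell^1$-distance from $\xi$ to the nearest vertex of the cube. Then $P\ge\max\{\varrho/2,\varrho(1-\varrho)\}$. If $P<t$, that vertex is therefore some $\mathbf 1_J$ with $|J|=d-2$, and $\varrho<t/(1-2t)$. For $I\ne J$ one then has $\prod_{j\in I}\xi_j\le\varrho<2t$.

It follows that $h_I\le-t^2$ outside

$$
D_I=\{\|\xi-\mathbf 1_I\|_1<t/(1-2t)\}.
$$

These sets are disjoint, each has measure at most $\varepsilon_0$, and $h_I\le t$ everywhere. Let $H$ be a set of $k\ge1$ indices, and suppose that $u_I\in[1,2]$ for $I\in H$ and $u_I\in[0,t/2]$ otherwise. Then $g<0$ outside $\bigcup_{I\in H}D_I$. Every point of this box thus has risk at most $k\varepsilon_0$.

*Dense decisions have large risk.* The set

$$
D_I'=\{\|\xi-\mathbf 1_I\|_1\le t(1-1/(2p))\}
$$

has measure at least $\varepsilon_0/4$. On it, $P\le\varrho+\varrho^2\le t-t/(4p)$ and $\prod_{j\in I}\xi_j\ge1/2$. If $u_I\ge1/m$, then on $D_I'$

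$$
g\ge\frac t{8pm}-6mt^2>0 .
$$

A point with at least $m/2$ coordinates of size at least $1/m$ therefore has risk at least $m\varepsilon_0/8>\varepsilon$.

*Hiding the sparse decisions.* This is a standard hidden-set argument (cf. Svitkina and Fleischer 2011). Let $\mathcal U_0\subset[0,2]^m$ be defined by the inequalities $\sum_{I\in\mathcal T}u_I\ge1$ for all index sets $\mathcal T$ of size $\lceil m/2\rceil$. By the previous step, every point of $\mathcal U_0$ has risk above $\varepsilon$.

Take $k=\lceil L\log L\rceil$. For an index set $H$ of size $k$, define $\mathcal U_H$ by keeping only the inequalities with $\mathcal T\cap H\ne\emptyset$. It contains the box above, whose points have risk at most $10k\varepsilon/m\le\varepsilon/K_*$. The instances are given by $\mathcal U=\mathcal U_H$ and $F=0$. This proves (1) with $\rho=t/4$.

Let $\mathcal T(u)$ consist of the $\lceil m/2\rceil$ smallest coordinates of $u$, with a fixed rule for ties. The oracle for $\mathcal U_0$ checks the bounds on $u$ and then the inequality for $\mathcal T(u)$. The oracle for $\mathcal U_H$ can give the same answer whenever $\mathcal T(u)$ meets $H$. For a fixed $u$ and a uniformly random $H$, this fails with probability at most $2^{-k}$.

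Fix the random choices of an algorithm that makes at most $N$ calls, and run it with the oracle for $\mathcal U_0$. With probability at least $1-(N+1)2^{-k}$, the set $H$ meets $\mathcal T(u)$ for every query and for the output. The run on $\mathcal U_H$ is then identical. If its output lies in $\mathcal U_H$, it also lies in $\mathcal U_0$, and so it is infeasible. Success with probability $1/2$ thus requires $N+1\ge2^{k-1}$, which proves (2). ∎

## 6. Conclusions

For constraints that are convex in the decisions and polynomial of fixed degree in independent log-concave inputs, CCOPT can be approximated globally in polynomial time under a Slater-type condition. The loss in the risk level is polylogarithmic and independent of the dimensions. For $d\ge4$, its form $(\log(1/\varepsilon))^{\Theta(d)}$ is optimal in the oracle model. With a margin in the comparison problem, the method also treats discrete, multimodal and factor-dependent inputs.

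The result is a complexity theorem. Its constants and exponents are large, and no claim of practical efficiency is made. The exact exponent of the loss lies between $d-3$ and $34d$ and remains open. It is also open whether the margin can be removed for discrete inputs, and whether polynomial time is attainable for arbitrary dependent log-concave inputs. Models whose state equations make $g$ non-convex in $u$, or non-polynomial in $\xi$, are not covered.
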